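# A short proof of universal approximation by a single quantum neuron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Ezhov, Khromov and Berman that the output of a waveguide quantum neuron can approximate any continuous non-negative function of many variables. Each variable of an approximating polynomial is replaced by the difference of two interfering paths, and the coefficients are then rounded. The only theorem used is that of Weierstrass on polynomials, and its proof is included. The argument also shows that the complex amplitude itself is a universal approximator, even when the lengths of the input waveguides are kept arbitrarily close to prescribed values.

## I. Introduction

A classical perceptron owes its universality to a hidden layer of many neurons [1,2]. In 2001 A.A. Ezhov, A.G. Khromov and G.P. Berman [3] showed that the interfering trajectories of one photon can do the work of this layer. Universality has since been established for other devices, including single-qubit circuits [4], diffractive processors [5] and two-mode interferometers [6].

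The model of [3] has three constraints which separate it from an ordinary Fourier sum.

1. The weights are lengths, so they must be *positive*.
2. The coefficients count identical waveguides, so they must be *positive integers*.
3. The lengths which set the phase of a trajectory also set its *attenuation*.

The only earlier proof for this model that we know is the original one. It starts from a trigonometric approximation to the square root of the target, supplied by the Stone–Weierstrass theorem. This sum is multiplied by one phase factor to make the lengths positive, and by another to make the biases large. Its coefficients are then rounded. The phase factors destroy the approximation of the amplitude. The errors are therefore transferred to intensities, by two applications of a lemma on families of functions with a common modulus.

Here we write down a sum whose lengths are positive from the start and which stays close to the target amplitude throughout. The Stone–Weierstrass theorem, the passage through functions of equal modulus, and the lemma on such functions all become unnecessary. The conclusion is also stronger, since the phase is approximated together with the modulus.

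Two ideas are borrowed. Obtaining polynomials from differences with respect to the weights is a standard device for classical networks, used by M. Leshno, V. Lin, A. Pinkus and S. Schocken [7] (see also [8]). Using a long bias waveguide to make rounding harmless is the idea of [3]. No result of these papers is assumed.

## II. Two-path model

We begin with an example which shows the mechanism. The proof in Section III does not depend on it.

A waveguide of length $h$ and refractive index $x_j$ contributes the phase factor $z_j=\exp(i\omega hx_j)$. Take two inputs, and two trajectories whose arms have lengths $(2h,h)$ and $(h,2h)$. Suppose for the moment that their coefficients can be chosen freely. For a fixed $n>1$, opposite coefficients give

$$\frac{z_1^2z_2-z_1z_2^2}{i\omega h(n-1)}=\frac{z_1z_2}{n-1}\left(\frac{z_1-1}{i\omega h}-\frac{z_2-1}{i\omega h}\right)\longrightarrow\frac{x_1-x_2}{n-1}\qquad(h\to0).$$

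For $x_1,x_2\in\{1,n\}$, the squared modulus of the limit is the XOR function.

Each quotient in the brackets reproduces one input. The factor $z_1z_2$ gives every arm a positive length, and tends to 1. The same substitution works in any polynomial.

## III. Waveguide model

Fix $\omega>0$ and a non-empty compact set $E\subset\mathbf R^d$. We write $\|\cdot\|$ for the maximum modulus on $E$, and $[a]$ for the largest integer not exceeding $a$. A *waveguide amplitude* is a function

$$g(\mathbf x)=\sum_{u=1}^{U}\frac{k_u}{l_u^1\cdots l_u^d\,\theta_u}\exp\{i\omega(l_u^1x_1+\dots+l_u^dx_d+\theta_u)\},\tag{1}$$

in which

(i) the multiplicities $k_u$ are positive integers;

(ii) the lengths $l_u^1,\dots,l_u^d$ and the biases $\theta_u$ are positive real numbers.

This is Eq. (8) of [3]. The output of the neuron is $|g(\mathbf x)|^2$.

We shall use the Weierstrass theorem in the following form: *every continuous function $E\to\mathbf C$ is a uniform limit of polynomials in $x_1,\dots,x_d$ with complex coefficients.*

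***Lemma***: Let $c\in\mathbf C$ and $P>0$. There are arbitrarily large $\theta>0$ for which the positive integer $k=[\,|c|P\theta\,]+1$ satisfies

$$\left|\frac{k}{P\theta}e^{i\omega\theta}-c\right|\le\frac1{P\theta}.$$

***Proof***: By periodicity, $c=|c|e^{i\omega\theta}$ for arbitrarily large $\theta$. For these $\theta$ the left side equals $(k-|c|P\theta)/(P\theta)$, and the numerator lies in $(0,1]$. ■

***Theorem***:

(a) For every continuous $F:E\to\mathbf C$ and every $\delta>0$, there is a waveguide amplitude $g$ with $\|F-g\|<\delta$.

(b) For every continuous $f:E\to[0,\infty)$ and every $\varepsilon>0$, there is a waveguide amplitude $g$ with

$$\bigl|f(\mathbf x)-|g(\mathbf x)|^2\bigr|<\varepsilon\quad\text{for all }\mathbf x\in E.$$

***Proof***: Take a polynomial $p$ with $\|F-p\|<\delta$. For $h>0$ put $z_j=\exp(i\omega hx_j)$ and

$$G(\mathbf x)=z_1\cdots z_d\;p\!\left(\frac{z_1-1}{i\omega h},\dots,\frac{z_d-1}{i\omega h}\right).\tag{2}$$

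As $h\to0$, we have $z_j\to1$ and $(z_j-1)/(i\omega h)\to x_j$, with errors at most $\omega h|x_j|$ and $\omega hx_j^2/2$. Since $E$ is bounded, $G\to p$ uniformly on $E$. Fix $h$ so small that $\|F-G\|<\delta$.

The right side of (2) is a polynomial in $z_1,\dots,z_d$ divisible by $z_1\cdots z_d$. Expanding it, with zero coefficients allowed, gives

$$G(\mathbf x)=\sum_{u=1}^Uc_u\exp\{i\omega(l_u^1x_1+\dots+l_u^dx_d)\},\qquad l_u^j\in\{h,2h,3h,\dots\}.\tag{3}$$

Choose $k_u$ and $\theta_u$ by the Lemma, with $c=c_u$ and $P=l_u^1\cdots l_u^d$. Once the $\theta_u$ are large enough, the amplitude (1) satisfies

$$\|F-g\|\le\|F-G\|+\sum_{u=1}^U\frac1{l_u^1\cdots l_u^d\,\theta_u}<\delta.\tag{4}$$

This proves (a). For (b), apply (a) to $F=\sqrt f$. Then

$$\bigl|f-|g|^2\bigr|\le|F-g|\,(F+|g|)\le\delta\,(2\|F\|+\delta),$$

which is less than $\varepsilon$ for small $\delta$. ■

***Corollary***: In both parts of the Theorem, the biases may be made as large as desired without changing $U$ or the lengths, at the cost of increasing the $k_u$. Moreover, given $a_1,\dots,a_d\ge0$ and $\eta>0$, one may require $a_j<l_u^j<a_j+\eta$ for all $u$ and $j$.

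***Proof***: The first claim follows from the Lemma and (4). For the second, construct (3) for the target $F(\mathbf x)e^{-i\omega\mathbf a\cdot\mathbf x}$, and multiply it by $e^{i\omega\mathbf a\cdot\mathbf x}$ before applying the Lemma. If $p$ has degree at most $D$, the lengths become $a_j+mh$ with $1\le m\le D+1$. Since $p$ is chosen before $h$, we may take $(D+1)h<\eta$. ■

Part (b) is the theorem of [3], and the first claim of the Corollary is the corollary given there. Continuity of $f$ is missing from the printed statement in [3], but it is assumed in the abstract and the proof. It is also necessary, because $f$ is to be a uniform limit of continuous functions.

## IV. Polynomial approximation

The Weierstrass theorem involves none of the three constraints of the model, and it is a special case of the Stone–Weierstrass theorem quoted in [3]. So that nothing rests on a citation, we recall S.N. Bernstein's classical proof [9], in a form suited to an arbitrary compact set.

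After an affine change of variables, assume $E\subset[0,1]^d$. Fix a positive integer $N$. For each grid point $\mathbf y\in\{0,1/N,\dots,1\}^d$, choose a nearest point $\mathbf y^*\in E$. Then $|\mathbf y^*-\mathbf x|\le2|\mathbf y-\mathbf x|$ for all $\mathbf x\in E$.

Let $\mathbf Y$ be a random grid point for which the $NY_j$ are independent binomial variables with parameters $N$ and $x_j$. Denote the mean by $\langle\cdot\rangle$. Then $p(\mathbf x)=\langle F(\mathbf Y^*)\rangle$ is a polynomial in $\mathbf x$, and for $\mathbf x\in E$

$$\langle|\mathbf Y^*-\mathbf x|^2\rangle\le4\sum_{j=1}^d\frac{x_j(1-x_j)}N\le\frac dN.$$

Given $\delta>0$, uniform continuity supplies $\rho>0$ such that

$$|F(\mathbf x')-F(\mathbf x)|\le\frac\delta2+\frac{2\|F\|}{\rho^2}|\mathbf x'-\mathbf x|^2\quad\text{for all }\mathbf x,\mathbf x'\in E.$$

The first term covers $|\mathbf x'-\mathbf x|\le\rho$, and the second covers all other pairs. Setting $\mathbf x'=\mathbf Y^*$ and averaging gives $\|p-F\|\le\delta/2+2d\|F\|/(\rho^2N)$, which is less than $\delta$ for large $N$. ■

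## Conclusion

The universality of the waveguide neuron follows from one substitution, Eq. (2), and one rounding. It holds for the complex amplitude as well as for the intensity, and it needs only arbitrarily small differences between the lengths attached to each input.

As in [3], the result concerns existence and makes no claim of efficiency. The coefficients in (3) can grow like $h^{-\deg p}$, so small length differences are paid for by strong destructive interference. This effect is familiar from superoscillations [10,11]. The multi-barrier, multiple-slit model of [3], whose path lengths are geometrically correlated, is not covered by either proof.
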